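\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Arg}{\mathit{Arg}}
\newcommand{\attacks}{\rightharpoonup}
\newcommand{\Fam}{\mathcal{S}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\nb}{\operatorname{nb}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{Preservation of Near-Unanimous Extensions by Arbitrary Rules\\
for Aggregating Abstract Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several attack-relations on a common set of $m$ arguments are aggregated, a set that almost all agents regard as an extension should be an extension of the outcome. We impose neither independence nor any other axiom on the aggregation rule, and we determine the share of dissenting agents that can be overruled in every profile. If the outcome must use the same $m$ arguments, the threshold is $1/2$ for the grounded, $(1+o(1))/m$ for the stable, $3^{-m/3+o(m)}$ for the preferred, and $3^{-m/2+o(m)}$ for the complete semantics. For the stable semantics, a quota rule is asymptotically optimal. For the last two, no rule can always overrule even one dissenter unless the number of agents is exponential in~$m$, and copying the framework of a well-chosen agent is optimal up to a subexponential factor. If the outcome may have $M$ arguments, where $m\leq M\leq 2^{m/100}$ and the new arguments stay outside the extensions to be preserved, then the threshold for the preferred semantics is $2^{-\Theta(m\log m/\log M)}$.
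\end{abstract}

\section{Introduction}

An abstract argumentation framework records which arguments attack which others. A \emph{semantics} turns this record into a list of \emph{extensions}, the sets of arguments that can be upheld together~\cite{Dung}. The participants in a debate will usually disagree about some of the attacks. To obtain one framework that speaks for the group, we have to aggregate their views, and we would like the positions they have in common to survive this step.

Chen and Endriss~\cite{CE17} ask which aggregation rules preserve the extensions shared by \emph{all} agents. Under the stable semantics, taking the union of the attack-relations does so. Under the preferred and the complete semantics, they conjecture, and later prove~\cite{CE19}, that with enough arguments only dictatorships do so while satisfying a few standard axioms. The strongest of these axioms is \emph{independence}, which has the group vote on each attack separately. They point to rules that violate it, such as distance-based rules, as a way out. Without independence, unanimous agreement is indeed easy to preserve: we may return whichever individual framework represents the group best. But a large group is rarely unanimous, and a rule that protects a position only until someone objects can leave that position at the mercy of one participant. How large must a majority be for \emph{some} rule, however sophisticated, to be able to honour its extensions?

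We answer this question for Dung's four semantics. Suppose that $n$ agents report frameworks on the same $m$ arguments, and that the outcome has to be a framework on these arguments as well. By a standard argument from judgment aggregation, there is a number~$\nu$ such that $d$ dissenters can always be overruled if and only if $n>d\nu$. Our main result determines this number:
\begin{center}
\begin{tabular}{lll}
semantics & $\nu$ & \\ \hline
grounded & $2$ & Proposition~\ref{prop:grounded}\\
stable & $m-\log_2 m-O(\log\log m)$, with an exact formula for $m\geq7$ & Theorem~\ref{thm:stable}\\
preferred & $3^{m/3-o(m)}$ & Theorem~\ref{thm:preferred}\\
complete & $3^{m/2-o(m)}$ & Theorem~\ref{thm:complete}
\end{tabular}
\end{center}
For the stable semantics, giving up independence gains almost nothing, because a quota rule already works when $n>dm$. For the preferred and the complete semantics, we obtain impossibility theorems that apply to every rule. With $83$ arguments, for example, $75$ agents suffice to overrule a lone dissenter under the stable semantics, whereas $17$ billion do not suffice under the preferred semantics. For the latter we also determine, up to constant factors in the exponent, how much is gained by letting the outcome use additional arguments that stay outside the preserved extensions, for outcomes of size up to $2^{m/100}$ (Theorem~\ref{thm:budget}). With polynomially many of them, the share of dissenters that can be overruled remains exponentially small.

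Section~\ref{sec:argumentation} recalls the semantics and Section~\ref{sec:model} sets up the model. The results are in Section~\ref{sec:results}, with two longer proofs deferred to the appendix. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} discusses their limits and some open questions.

\section{Abstract Argumentation}\label{sec:argumentation}

An \emph{argumentation framework} consists of a finite set $\Arg$ of arguments and an irreflexive \emph{attack-relation}~$\attacks$ on it. A set $\Delta\subseteq\Arg$ \emph{attacks} an argument if one of its members does, and it \emph{defends} an argument if it attacks all attackers of that argument. It is \emph{conflict-free} if it attacks none of its members, and \emph{admissible} if, in addition, it defends all of them.

\begin{definition}
A conflict-free set is a \textbf{stable extension} if it attacks every argument outside it. An admissible set is a \textbf{preferred extension} if it has no admissible proper superset, and a \textbf{complete extension} if it defends no argument outside it. The \textbf{grounded extension} is the least complete extension.
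\end{definition}

We abbreviate these semantics as $\st$, $\pr$, $\co$, and $\gr$, and let $\sigma$ range over them. Stable extensions are preferred, and preferred extensions are complete~\cite{Dung}. We use two known counting results: a framework with $m\geq2$ arguments has at most $3^{m/3}$ preferred extensions (\cite{DDLW}; see \cite[Theorem~3]{BDLSW}) and at most $3^{m/2}$ complete extensions~\cite{Ulbricht}. Logarithms are to base~$2$, and $[k]=\{1,\ldots,k\}$.

\section{The Model}\label{sec:model}

We work in the model of Chen and Endriss~\cite{CE17}. There are $n$ agents and a set $\Arg$ of $m\geq2$ arguments. A \emph{profile} is a list $(\attacks_1,\ldots,\attacks_n)$ of attack-relations on $\Arg$, one for each agent.

\subsection{Aggregation Rules}

An \emph{aggregation rule} is any function from profiles to attack-relations on $\Arg$. Two simple kinds of rules will serve as benchmarks. The \emph{quota rule} with quota~$q$ returns the attacks reported by $q$ or more agents. A \emph{representative rule} returns the attack-relation of one of the agents, whose identity may depend on the profile~\cite{EG14}.

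\subsection{Preservation in the Presence of Dissent}

\begin{definition}
Let $0\leq d<n$. A set $\Delta\subseteq\Arg$ is \textbf{$d$-shared} in a profile if it is a $\sigma$-extension for at least $n-d$ agents. A rule \textbf{tolerates $d$ dissenters} under~$\sigma$ if, in every profile, every $d$-shared set is a $\sigma$-extension of the outcome.
\end{definition}

For $d=0$ this is preservation of extensions in the sense of~\cite{CE17}. For $d=1$ it is an analogue of Maskin's condition of no veto power~\cite{Maskin}. For the largest $d<n/2$ it is the majority axiom for extensions of Dunne et al.~\cite{DMW}. From now on, $1\leq d<n$.

\begin{example}
Let $\Arg=\{A,B,C\}$, and let three agents each report one mutual attack, each between a different pair of arguments. Every two-element set is stable for two of the agents. If all three of these sets are conflict-free in the outcome, then the outcome has no attacks, and none of them is complete. So here no rule tolerates one dissenter under the stable, the preferred, or the complete semantics.\hfill$\vartriangle$
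\end{example}

Call a family $\Fam$ of subsets of $\Arg$ \emph{consistent} under $\sigma$ if some attack-relation on $\Arg$ has all members of $\Fam$ among its $\sigma$-extensions. It may have further extensions. Inconsistent families exist; $\{\emptyset,\Arg\}$ is one.

\begin{definition}
The \textbf{Helly number} $\nu_\sigma(m)$ is the largest size of an inconsistent family all of whose proper subfamilies are consistent.
\end{definition}

Part~(a) of the next lemma is the usual criterion for the consistency of supermajority voting~\cite{DL,Nakamura,NP}, applied to statements of the form ``$\Delta$ is an extension''.

\begin{lemma}\label{lem:helly}
\begin{enumerate}
\item[(a)] Some rule tolerates $d$ dissenters under $\sigma$ if and only if $n>d\,\nu_\sigma(m)$.
\item[(b)] If an inconsistent family has $k$ members such that removing any one of them leaves a consistent family, then $\nu_\sigma(m)\geq k$.
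\item[(c)] If every agent has at most $K$ extensions and $n>d(K+1)$, then some agent has all $d$-shared sets as extensions.
\end{enumerate}
\end{lemma}

\begin{proof}
If $n>dk$, then any $k$ or fewer $d$-shared sets are extensions for a common agent. For $k=\nu_\sigma(m)$, this shows that the family of $d$-shared sets has no minimal inconsistent subfamily, so a suitable outcome exists. For $k=K+1$, it shows that there are at most $K$ such sets, and (c) follows.

Now let $n\leq d\,\nu_\sigma(m)$ and take a minimal inconsistent family of size $\nu_\sigma(m)$. Assign one member to each agent, using no member more than $d$ times. Give the agent an attack-relation under which all other members are extensions. Every member is then $d$-shared, and no outcome has them all as extensions. This proves~(a). For~(b), note that every inconsistent subfamily contains all $k$ members in question.
\end{proof}

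Thus $1/\nu_\sigma(m)$ is the threshold for the share of dissenters.

\section{Preservation Results}\label{sec:results}

We first treat the two semantics with a small Helly number, then the two with an exponential one, and finally rules that may introduce new arguments.

\subsection{Grounded and Stable Extensions}

As the grounded extension is unique, every strict majority can be honoured.

\begin{proposition}\label{prop:grounded}
$\nu_\gr(m)=2$.
\end{proposition}

\begin{proof}
Two distinct sets are inconsistent. A single set $\Delta\neq\emptyset$ is the grounded extension if the only attacks go from one of its members to all arguments outside it. The empty set is the grounded extension if all arguments attack each other.
\end{proof}

For the stable semantics, a quota rule does almost as well as the best rule.

\begin{theorem}\label{thm:stable}
Let $m\geq7$, and let $t$ be the least nonnegative integer with $t+\binom{t}{\lfloor t/2\rfloor}\geq m-1$. Then
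\[
\nu_\st(m)\;=\;m-t\;=\;m-\log m-O(\log\log m).
\]
If $n>dm$, the quota rule with quota $d+1$ tolerates $d$ dissenters under the stable semantics.
\end{theorem}

\begin{proof}
We begin with the quota rule. Let $\Delta$ be $d$-shared. An attack inside $\Delta$ is reported by at most $d$ agents and is rejected. If $B\notin\Delta$, then $n-d>d(m-1)$ agents each report one of the at most $m-1$ possible attacks from $\Delta$ on~$B$. So one of these attacks is accepted.

For the Helly number we use the following standard criterion (cf.~\cite{BDLSW,DDLW}). A family $\Fam$ is consistent if and only if
\begin{equation}\label{eq:stable}
\text{for all $\Delta\in\Fam$ and $B\notin\Delta$, some $A\in\Delta$ shares no member of $\Fam$ with $B$.}
\end{equation}
This is necessary because $\Delta$ has to attack $B$. For sufficiency, let two distinct arguments attack each other whenever no member of $\Fam$ contains both. Note also that $m\geq7$ implies $t\leq m-4$.

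\emph{Upper bound.} By~\eqref{eq:stable}, a minimal inconsistent family has the form $\{\Delta,\Delta_1,\ldots,\Delta_k\}$, where the $\Delta_j$ all contain some $B\notin\Delta$ and form a minimal cover of~$\Delta$. Since $m-t\geq4$, we may assume $k\geq3$. For each $j$, choose $A_j\in\Delta$ that is covered by $\Delta_j$ only. For $i\neq j$, the proper subfamily $\{\Delta,\Delta_i,\Delta_j\}$ is consistent. Applying~\eqref{eq:stable} to $\Delta_i$ and $A_j$ in this subfamily gives an argument in $\Delta_i\setminus(\Delta\cup\Delta_j)$. Hence the $k$ sets $\Delta_i\setminus(\Delta\cup\{B\})$ are pairwise incomparable. They lie in a set of at most $s=m-k-1$ arguments, so Sperner's theorem~\cite{Sperner} gives $k\leq\binom{s}{\lfloor s/2\rfloor}$. Thus $s\geq t$, that is, $k+1\leq m-t$.

\emph{Lower bound.} Let $k=m-t-1$. Name $k+1$ of the arguments $A_1,\ldots,A_k,B$, and let $T_1,\ldots,T_k$ be distinct $\lfloor t/2\rfloor$-element subsets of the other $t$ arguments. Put $\Delta=\{A_1,\ldots,A_k\}$ and $\Delta_j=\{A_j,B\}\cup T_j$. This family violates~\eqref{eq:stable} at $\Delta$ and~$B$. If we remove $\Delta$, each $A_j$ occurs in $\Delta_j$ only, so~\eqref{eq:stable} holds. If we remove $\Delta_\ell$, then $A_\ell$ occurs in $\Delta$ only, so~\eqref{eq:stable} holds for $\Delta$. It also holds for each remaining $\Delta_j$: for an outside argument $A_i$ take an element of $T_j\setminus T_i$, and for any other outside argument take~$A_j$.
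\end{proof}

\subsection{Preferred Extensions}\label{sec:preferred}

By Lemma~\ref{lem:helly}(c), a representative rule tolerates $d$ dissenters under the preferred semantics whenever $n>d(3^{m/3}+1)$. This rule makes no attempt to combine the views of different agents. Nevertheless, no rule does substantially better.

\begin{theorem}\label{thm:preferred}
$3^{m/3-O(\sqrt m\log m)}\leq\nu_\pr(m)\leq3^{m/3}+1$.
\end{theorem}

For the proof we translate consistency into a covering problem. Let $\Arg$ consist of a nonempty set $\Omega$, partitioned into \emph{cells}, and $r+7$ further arguments
\[
B,\quad O_1,O_2,O_3,\quad S_1,S_2,S_3,\quad U_1,\ldots,U_r.
\]
A \emph{point} is a subset of $\Omega$ with exactly one argument from each cell. A list of subsets of $\Omega$ \emph{covers} a point if one of these subsets contains it. Given a set $P^-$ of \emph{negative} and a set $P^+$ of \emph{positive} points, we say that the list \emph{separates} them if it covers all negative points and no positive point. Define
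\[
\Fam(P^-,P^+)\;=\;P^-\;\cup\;\{x\cup\{B\}\mid x\in P^+\}\;\cup\;\{\{B,O_\ell,S_\ell\}\mid\ell\in[3]\}.
\]

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(a)] For every list $Q_1,\ldots,Q_r\subseteq\Omega$ there is an attack-relation on $\Arg$ whose preferred extensions include the three sets $\{B,O_\ell,S_\ell\}$, every covered point~$x$, and $x\cup\{B\}$ for every uncovered point~$x$.
\item[(b)] Suppose that every argument of $\Omega$ occurs in a positive point. If all members of $\Fam(P^-,P^+)$ are preferred extensions of a framework whose arguments are those of $\Arg$ and $s\geq0$ others, then some list of at most $r+s$ sets separates $P^-$ and $P^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the following attacks. Distinct arguments in the same cell attack each other. We have $O_1\attacks O_2\attacks O_3\attacks O_1$, and $O_1\attacks U_j\attacks B$ for all~$j$. Every argument of $\Omega\setminus Q_j$ attacks~$U_j$. Finally, $S_\ell$ is attacked by all of $\Omega$ and attacks everything outside $\{B,O_\ell,S_\ell\}$, so that this set is stable.

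Every point $x$ is admissible. An admissible superset of $x$ contains no further argument of $\Omega$ and no~$S_\ell$, since $x$ attacks these. It therefore contains no $O_\ell$, as it could defend $O_\ell$ only by means of another argument on the three-cycle. Hence it does not attack $O_1$ and contains no~$U_j$. This leaves $x$ and $x\cup\{B\}$. The latter is admissible exactly when $x$ attacks every $U_j$, that is, when $x$ is uncovered.

(b) Every argument of $\Arg$ other than the $U_j$ lies in an extension together with~$B$, so there is no attack between it and~$B$. Thus $B$ has at most $r+s$ attackers. For each attacker $U$ that $B$ does not attack back, let $Q_U$ be the set of arguments in $\Omega$ that do not attack~$U$. If $x$ is positive, then $x\cup\{B\}$ defends $B$, so $x$ lies in no~$Q_U$. If $x$ is negative, then $x\cup\{B\}$ is conflict-free and defends the members of~$x$. It is not admissible, because $x$ is preferred. So it fails to defend $B$, and $x$ lies in some~$Q_U$.
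\end{proof}

In what follows, every cell has a designated \emph{default} argument. We write $\pt{T}$ for the point consisting of the arguments listed in $T$ and the defaults of all cells that $T$ does not meet. Already $r=2$ gives an exponential bound.

\begin{example}\label{ex:83}
Take $37$ cells, each consisting of a default and one other argument, called a \emph{tag}. Let $r=2$, so that $m=83$. Let the points with one tag be negative and those with $19$ tags positive. If two sets cover all negative points, one of them contains $19$ of these points, and hence a positive point. So the family $\Fam(P^-,P^+)$ is inconsistent. If we drop one positive point $\pt{T}$, two sets do separate: all defaults together with $T$, and all defaults together with the other $18$ tags. By Lemma~\ref{lem:helly}(b), $\nu_\pr(83)\geq\binom{37}{19}>1.7\cdot10^{10}$. In contrast, $\nu_\st(83)=74$.\hfill$\vartriangle$
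\end{example}

To reach the optimal base, we use the following structure, both here and for the complete semantics. For $g\geq2$, the \emph{grid arguments} are $A^c_{p,q}$ with $p\in[g]$, $q\in[3g]$, and $c\in\{1,2\}$. We call $p$ the \emph{row} of $A^c_{p,q}$, and we call $A^1_{p,q}$ and $A^2_{p,q}$ \emph{partners}. A \emph{pattern} is a set of grid arguments that contains no two partners and has exactly $2g$ arguments in each row. No pattern contains another. The set $Z$ of all patterns satisfies
\begin{equation}\label{eq:patterns}
|Z|\;=\;\left(\binom{3g}{2g}2^{2g}\right)^{g}\;\geq\;\frac{3^{3g^2}}{(3g+1)^g},
\end{equation}
because the expression in brackets is the largest of the $3g+1$ terms in the binomial expansion of $(1+2)^{3g}$.

\begin{proof}[Proof of Theorem~\ref{thm:preferred}]
A consistent family has at most $3^{m/3}$ members, which gives the upper bound. For the lower bound, let $m$ be large and choose $g$ maximal with $9g^2+17g+10\leq m$. Let $r=g+1$. Every pair of partners forms a cell together with a default. There also are $8g+1$ tags, each forming a cell together with a default:
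\[
\alpha_0,\ldots,\alpha_g,\qquad\beta_1,\ldots,\beta_g,\qquad\gamma_q^c\quad(q\in[3g],\ c\in\{1,2\}).
\]
With the $r+7$ arguments outside $\Omega$, this accounts for $9g^2+17g+10$ arguments. Each remaining argument is the default of a one-element cell.

The negative points are $\pt{\alpha_j}$ for $0\leq j\leq g$, and $\pt{\beta_p,\gamma_q^c,A^c_{p,q}}$ for all $p,q,c$. The positive points are
\begin{enumerate}
\item[(i)] $\pt{\alpha_i,\alpha_j}$ for $0\leq i<j\leq g$;
\item[(ii)] $\pt{\alpha_j,\beta_p}$ for distinct $j,p\in[g]$;
\item[(iii)] $\pt{\{\alpha_p\}\cup\{\gamma_q^1,\gamma_q^2\mid q\in I\}}$ for $p\in[g]$ and $I\subseteq[3g]$ with $|I|=g+1$;
\item[(iv)] $x_z=\pt{\{\alpha_0\}\cup z}$ for $z\in Z$.
\end{enumerate}
Every argument of $\Omega$ occurs in a positive point.

We claim that $\Fam(P^-,P^+)$ is inconsistent. Otherwise, by Lemma~\ref{lem:cover}(b), at most $g+1$ sets separate the points. By~(i), none of them contains two of the points $\pt{\alpha_j}$. So we can name the sets $Q_0,\ldots,Q_g$, with $\pt{\alpha_j}\subseteq Q_j$. Then $Q_j$ contains every default except possibly the one in the cell of $\alpha_j$. Hence, whenever $\alpha_j\in T\subseteq Q_j$, the point $\pt{T}$ lies in $Q_j$.

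Fix a row $p$. By~(ii), $\beta_p$ can belong only to $Q_0$ and~$Q_p$. By~(iii), for at least $2g$ values of $q$ there is a $c$ with $\gamma_q^c\notin Q_p$. The negative point $\pt{\beta_p,\gamma_q^c,A^c_{p,q}}$ must then lie in $Q_0$. As this holds for every row, $Q_0$ contains a pattern $z$, and therefore the positive point~$x_z$. This contradiction proves the claim.

Now fix $z\in Z$. Let each of $Q_0,\ldots,Q_g$ contain all defaults. In addition, let $Q_0$ contain $\alpha_0$, all $\beta_p$, all $\gamma_q^c$, and the members of~$z$. For $p\in[g]$, let $Q_p$ contain $\alpha_p$, $\beta_p$, all grid arguments, and those $\gamma_q^c$ for which $A^c_{p,q}\notin z$. Then $\pt{\alpha_j}\subseteq Q_j$, and $\pt{\beta_p,\gamma_q^c,A^c_{p,q}}$ lies in $Q_0$ if $A^c_{p,q}\in z$ and in $Q_p$ otherwise. No point of type (i) or (ii) is covered. Nor is one of type (iii), as $Q_p$ contains both $\gamma_q^1$ and $\gamma_q^2$ for exactly $g$ values of~$q$. The only covered point of type (iv) is $x_z$. By Lemma~\ref{lem:cover}(a), removing $x_z\cup\{B\}$ leaves a consistent family.

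Lemma~\ref{lem:helly}(b) gives $\nu_\pr(m)\geq|Z|$. Since $3g^2=m/3-O(\sqrt m)$, the theorem follows from~\eqref{eq:patterns}.
\end{proof}

\subsection{Complete Extensions}

Under the complete semantics, too, a representative rule is optimal up to a subexponential factor.

\begin{theorem}\label{thm:complete}
$3^{m/2-O(\sqrt m\log m)}\leq\nu_\co(m)\leq3^{m/2}+1$.
\end{theorem}

Lemma~\ref{lem:cover} relies on maximality and is of no use here. The proof, given in the appendix, first uses extensions on which all agents agree to force certain attacks into the outcome. Further extensions then confine the grid arguments that attack a distinguished argument to a single pattern. All attacks reported by the agents in this construction are mutual.

For large $m$, Theorems~\ref{thm:preferred} and~\ref{thm:complete} imply the dictatorship theorems conjectured in~\cite{CE17}. A rule that is unanimous, grounded, neutral, and independent in the sense of that paper applies the same Boolean function $f$, with $f(0,\ldots,0)=0$ and $f(1,\ldots,1)=1$, to the votes on every attack. Suppose it preserves $\sigma$-extensions and $f$ is not a projection. By the classical results on Boolean closure properties~\cite{Post,Schaefer}, the conditions ``$\Delta$ is a $\sigma$-extension'' are then all definable by Horn clauses, or all by dual Horn clauses, or all by clauses with at most two literals, or all by linear equations modulo~$2$. There is one variable for each possible attack. An unsatisfiable system of any of these four kinds has an unsatisfiable subsystem of size linear in the number of variables. We would thus get $\nu_\sigma(m)=O(m^2)$.

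\subsection{Additional Arguments}

The proof of Theorem~\ref{thm:preferred} exploits a shortage of arguments that could attack~$B$. Can the problem be solved by letting the rule introduce new ones? Say that a rule has \emph{budget} $M\geq m$ if it returns a framework on a superset of $\Arg$ with at most $M$ arguments. Tolerance is defined as before: every $d$-shared set $\Delta\subseteq\Arg$ must itself be an extension of the outcome.

For the stable semantics a larger budget changes nothing, because condition~\eqref{eq:stable} remains necessary. For the complete semantics a budget of $2m$ makes the requirement trivial: if the only attacks are mutual ones between each old argument and a new argument of its own, then every subset of $\Arg$ is complete. For the preferred semantics there is a trade-off. Let $\nu_\pr(m,M)$ be the least positive integer $\nu$ such that, for all $n$ and $d$ with $n>d\nu$, some rule with budget $M$ tolerates $d$ dissenters. By Lemma~\ref{lem:helly}(a), $\nu_\pr(m,m)=\nu_\pr(m)$.

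\begin{theorem}\label{thm:budget}
There are constants $c_1,c_2>0$ such that, for all sufficiently large $m$ and all $M$ with $m\leq M\leq2^{m/100}$,
\[
c_1\,\frac{m\log m}{\log M}\;\leq\;\log\nu_\pr(m,M)\;\leq\;c_2\,\frac{m\log m}{\log M}.
\]
\end{theorem}

The proof is in the appendix. With a polynomial budget, the threshold for the share of dissenters thus remains $2^{-\Theta(m)}$. Tolerating a share of order $1/m$ in groups of every size, as the quota rule does for stable extensions, requires a budget of $2^{\Omega(m)}$.

\section{Related Work}\label{sec:related}

The closest work is that of Chen and Endriss~\cite{CE17,CE19}. Their dictatorship and veto theorems assume independence and demand preservation only when agreement is unanimous. We demand preservation of nearly unanimous agreement and assume nothing else. The statement about quota rules in Theorem~\ref{thm:stable} extends their observation that quota~$1$ preserves stable extensions. In other work they apply quota rules to extensions of a single fixed framework~\cite{CE18}, where no attack-relation has to be constructed.

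Coste-Marquis et al.~\cite{CDKLM} introduce distance-based rules for merging frameworks. Our lower bounds apply to any such rule once it selects a single framework. Dunne et al.~\cite{DMW} propose unanimity and majority axioms for extensions. Delobelle et al.~\cite{DKV} test concrete rules against their list of axioms and find some of the axioms too demanding. Later work on merging at the level of extensions observes that it can be difficult to express the result as one framework~\cite{DHKMRW}. Our theorems say how large a supermajority is needed before the selected extensions always fit into one framework.

Dunne et al.~\cite{DDLW} characterise, for the stable and the preferred semantics among others, the families that can be the exact set of extensions of a framework when additional arguments are freely available. Baumann et al.~\cite{BDLSW} study the case without additional arguments. The way in which new arguments enforce defence conditions in our constructions comes from~\cite{DDLW}. We are not aware of earlier bounds on the size of minimal inconsistent families beyond those that follow from counting extensions.

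Three ideas are borrowed from learning theory. Example~\ref{ex:83} adapts the link between hypergraph colouring and short disjunctive normal forms due to Pitt and Valiant~\cite{PV}. The lower bound in Theorem~\ref{thm:budget} follows the pattern of Angluin's approximate fingerprints~\cite{Angluin}. The upper bound combines randomly sampled hypotheses, in the spirit of Bshouty et al.~\cite{BCGKT}.

\section{Conclusion}\label{sec:conclusion}

We have determined how much dissent an arbitrary rule on a fixed set of arguments can tolerate: exactly for the grounded and (for $m\geq7$) the stable semantics, and up to subexponential factors for the preferred and the complete semantics. For the stable semantics a quota rule is close to optimal. For the preferred and the complete semantics, exponentially many agents are needed before any rule can always overrule one of them.

These are worst-case results, and a rule counts as failing as soon as it loses one shared extension. The agents in our exponential lower bounds have exponentially many extensions. Lemma~\ref{lem:helly}(c) shows that this is unavoidable, and it gives a positive result for debates in which every agent has few extensions.

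Several questions remain. First, it would be useful to know which natural restrictions on the individual frameworks, such as a bound on the number of attackers per argument, make the thresholds inverse polynomial. Second, the same analysis could be carried out for other semantics, such as the semi-stable one. Third, one could also ask that a set rejected by nearly everyone should not become an extension. This would exclude the trivial use of additional arguments under the complete semantics.

\appendix
\section*{Appendix: Remaining Proofs}

\subsection*{Proof of Theorem~\ref{thm:complete}}

A consistent family has at most $3^{m/2}$ members, which gives the upper bound. For the lower bound, let $m$ be large and choose $g$ maximal with $6g^2+49g+7\leq m$. We show that $\nu_\co(m)\geq|Z|$. As $3g^2=m/2-O(\sqrt m)$, this suffices by~\eqref{eq:patterns}.

\paragraph{The frameworks.}
Besides the $6g^2$ grid arguments, there are $7g+1$ \emph{controls}: $B$, the arguments $R_p$ for $p\in[g]$, and the arguments $C_q^c$ for $q\in[3g]$ and $c\in\{1,2\}$. For each control $V$ and each $j\in\{1,2\}$ there are three arguments $X_V^j$, $Y_V^j$, and $W_V^j$. Let $D$ be the set of remaining arguments. Define an undirected graph $H$ on $\Arg$ with the following edges:
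\begin{itemize}
\item each grid argument $A^c_{p,q}$ is joined to its partner, to $R_p$, to $C_q^c$, and to $B$;
\item for each control $V$ and each $j$, the arguments $V,X_V^j,Y_V^j,W_V^j$ form a path, in this order.
\end{itemize}
For $z\in Z$, obtain $H_z$ from $H$ by deleting the edges between $B$ and the grid arguments outside~$z$. We read each edge as a mutual attack.

In any such graph, let $\nb(T)$ be the set of neighbours of members of $T$, and define the \emph{closure} of $T$ as $\cl(T)=\{A\mid\nb(\{A\})\subseteq\nb(T)\}$. Then $T\subseteq\cl(T)$ and $\nb(\cl(T))=\nb(T)$. If $T$ is conflict-free, then $\cl(T)$ and $\nb(T)$ are disjoint, because an argument in both would have a neighbour in $T\cap\nb(T)$. Hence the closure of a conflict-free set is a complete extension.

Call $T$ \emph{safe} if it is conflict-free in $H$ and either
\begin{itemize}
\item $T$ contains $X_B^1$ or $X_B^2$, or
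\item $T$ contains $B$, and every grid argument has a neighbour in $T\setminus\{B\}$.
\end{itemize}
A safe set has the same closure in $H$ and in every $H_z$. Indeed, in both cases $\nb(T)$ is the same in all of these graphs. In the first case it contains $B$. So $B$ is not in the closure, and it is irrelevant to any other argument whether $B$ is among its neighbours. In the second case $B$ is in the closure, no grid argument is, and all other arguments have the same neighbours in all of the graphs.

Moreover, every set $T$ of at most two arguments that is conflict-free in $H$ extends to a safe set. If $B\notin T$ and $T\neq\{Y_B^1,Y_B^2\}$, add an $X_B^j$ with $Y_B^j\notin T$. Otherwise $T\cup\{B\}$ is conflict-free in $H$, contains no grid argument, and is adjacent to at most one control. Add $B$ and either all $R_p$ or all $C_q^c$, avoiding that control.

\paragraph{The family.}
Let $\Fam$ consist of the closures in $H$ of all safe sets, together with the sets
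\begin{align*}
\Gamma_{p,L}&=D\cup\{B,Y_{R_p}^1,Y_{R_p}^2\}\cup\{C_q^c\mid A^c_{p,q}\notin L\},\\
\Delta_z&=D\cup\{Y_B^1,Y_B^2\}\cup\{A\mid A\text{ is the partner of a member of }z\}.
\end{align*}
Here $z$ ranges over $Z$, $p$ over $[g]$, and $L$ over the subsets of row $p$ that are contained in no pattern.

\paragraph{Removing $\Delta_z$ leaves a consistent family.}
We show that all other members are complete in $H_z$. For closures of safe sets we have seen this already. The sets $\Gamma_{p,L}$ and $\Delta_{z'}$, for $z'\neq z$, are conflict-free, and thus admissible because all attacks are mutual. For each argument outside such a set, we name a neighbour that the set does not attack.
\begin{itemize}
\item For $X_V^j$ and $W_V^j$ take $Y_V^j$, and for $Y_V^j$ take $W_V^j$.
\item In the case of $\Gamma_{p,L}$: for a grid argument take the control of its row, for $R_p$ take an element of $L\setminus z$, and for any other control $V$ take $X_V^1$.
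\item In the case of $\Delta_{z'}$: for a grid argument take its partner, for $B$ take an element of $z\setminus z'$, and for any other control $V$ take $X_V^1$.
\end{itemize}

\paragraph{The family is inconsistent.}
Suppose that all members of $\Fam$ are complete under some attack-relation~$\attacks$ on $\Arg$. From now on, attack and defence refer to~$\attacks$, while neighbours and closures refer to~$H$. Any two nonadjacent arguments lie in a common safe set, so all attacks run along edges of~$H$.

Let $A$ and $A'$ be adjacent. If a safe set contains $A$ and its closure attacks all other neighbours of $A'$, then $A\attacks A'$. For the closure omits $A'$ and is complete, so $A'$ has an attacker that the closure does not attack. We apply this observation five times, for all controls $V$ and all indices.
\begin{enumerate}
\item $Y_V^j\attacks W_V^j$. Use any safe set containing $Y_V^j$.
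\item $V\attacks X_V^j$. Use a safe set containing $V$ and $W_V^j$. Its closure defends $W_V^j$, so it attacks $Y_V^j$ by step~1.
\item $Y_V^j\attacks X_V^j$. Use a safe set containing $Y_V^j$ and $X_V^{3-j}$. Its closure defends $X_V^{3-j}$, so it attacks $V$ by step~2.
\item Every grid argument $A$ attacks its partner. Use the safe set consisting of $A$ and all $X_V^1$. Its closure attacks every control by step~2.
\item $A^c_{p,q}\attacks C$ for $C=C_q^c$. Use the safe set $\{A^c_{p,q},Y_C^1,Y_C^2,X_B^1\}\cup\{A^{3-c}_{p',q}\mid p'\neq p\}$. It attacks all other neighbours of $C$ by steps 3 and~4.
\end{enumerate}

Let $J$ be the set of grid arguments that attack $B$, and let $L$ be the part of $J$ in row~$p$. Assume that $L$ is contained in no pattern, so that $\Gamma_{p,L}\in\Fam$. This set defends $B$, so it attacks every member of~$L$. It defends the controls $C_q^c$ that it contains, so by step~5 it attacks the rest of row~$p$. By step~3 it attacks $X_{R_p}^1$ and $X_{R_p}^2$. Hence it defends $R_p$ without containing it, which is impossible.

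So each row of $J$ is contained in a pattern. The rows of a pattern can be chosen independently, and therefore $J\subseteq z$ for some $z\in Z$. By steps 3 and~4, $\Delta_z$ attacks $X_B^1$, $X_B^2$, and every member of~$z$. Thus $\Delta_z$ defends $B$ without containing it, a contradiction.

Lemma~\ref{lem:helly}(b) now gives $\nu_\co(m)\geq|Z|$.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:budget}}

\paragraph{Lower bound.}
Put $t=2\lfloor m/8\rfloor$ and $w=\lfloor\log M\rfloor+1$. For large $m$ we have $w\leq t/24$ and $3t+7\leq m$. We use the setting of Lemma~\ref{lem:cover} with $r=t$. There are $t$ cells consisting of a tag and a default, and all other cells have one element. The points with $w$ tags are negative and those with $t/2$ tags are positive. Every argument of $\Omega$ occurs in a positive point.

Let $Q\subseteq\Omega$ contain a negative point $x$ and no positive point. Then $Q$ has fewer than $t/2$ tags, since otherwise we could turn $x$ into a positive point inside $Q$ by replacing defaults with tags. So $Q$ contains at most $\binom{t/2}{w}\leq2^{-w}\binom tw$ negative points. A separating list therefore has at least $2^w>M$ sets. By Lemma~\ref{lem:cover}(b), no framework within the budget has all members of $\Fam=\Fam(P^-,P^+)$ as preferred extensions.

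It remains to find a profile in which every member of $\Fam$ has few dissenters. Let
\[
b=\left\lfloor\frac{t\log t}{8w}\right\rfloor\;\geq\;3\log t-1.
\]
Draw $Q_1,\ldots,Q_t$ independently, each by deleting from $\Omega$ a sample of $b$ tags chosen uniformly with replacement. A given positive point is covered with probability at most $t2^{-b}$. A given negative point lies in $Q_j$ with probability $(1-w/t)^b\geq4^{-wb/t}\geq t^{-1/4}$, so it is uncovered with probability at most $\exp(-t^{3/4})$.

If $w>\sqrt t$, then $b\leq\sqrt t\log t$, and hence $\exp(-t^{3/4})\leq2^{-b}$ for large~$m$. If $w\leq\sqrt t$, there are at most $t^{\sqrt t}$ negative points, so for large $m$ all of them are covered with probability at least $1/2$. In this case we condition on that event. Either way, we have a uniform distribution on a finite sample space such that each positive point is covered, and each negative point is uncovered, with probability at most $\varepsilon=2t2^{-b}<1$.

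Take one agent for each element of the sample space, with the attack-relation provided by Lemma~\ref{lem:cover}(a). Let $d$ be the largest number of agents for whom a given member of $\Fam$ is not preferred. Then $d\leq\varepsilon n$, and $d\geq1$ because $\Fam$ is inconsistent. No rule with budget $M$ tolerates $d$ dissenters, so $\nu_\pr(m,M)\geq n/d\geq1/\varepsilon$. For large $m$ this gives
\[
\log\nu_\pr(m,M)\;\geq\;b-\log t-1\;\geq\;b/2\;\geq\;c_1\,\frac{m\log m}{\log M}.
\]

\paragraph{Upper bound.}
We prove that, for every integer $k\geq1$, a budget of $m^{8k}$ suffices whenever
\begin{equation}\label{eq:budget}
n\;\geq\;2m^2\,2^{(m+1)/k}\,d.
\end{equation}
This implies the bound. If $M\geq m^8$, take $k=\lfloor\log M/(8\log m)\rfloor$ and use $\log M\leq m$. If $M<m^8$, use $\nu_\pr(m,M)\leq\nu_\pr(m)\leq3^{m/3}+1$.

Fix a profile, and let $\Fam$ be its family of $d$-shared sets. Call two distinct arguments \emph{compatible} if some member of $\Fam$ contains both. Call $\Gamma\subseteq\Arg$ \emph{critical} if its elements are pairwise compatible and it properly contains a member of~$\Fam$. A \emph{guard} is a pair $(A,T)$ with $A\in\Arg$ and $T\subseteq\Arg$. It is \emph{valid} if every member of $\Fam$ that contains $A$ meets~$T$. It \emph{excludes} $\Gamma$ if $A\in\Gamma$ and $\Gamma\cap T=\emptyset$. We first find a small set of valid guards that excludes all critical sets.

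Let $\Gamma$ be critical. At most $\binom m2d$ agents report an attack inside $\Gamma$, and $\Gamma$ is admissible for at most $d$ agents. By~\eqref{eq:budget}, for at least $n/2$ agents $\Gamma$ is conflict-free but fails to defend one of its members. So there are $A\in\Gamma$, $A'\in\Arg$, and a set $I$ of at least $n/(2m^2)$ agents such that, for each $i\in I$, we have $A'\attacks_iA$ and $\Gamma$ does not attack $A'$ under~$\attacks_i$.

Draw a random guard as follows. Choose a pair $(E,E')\in\Arg^2$ and $k$ agents, all uniformly and independently. Return $(E,T)$, where $T$ is the set of arguments that attack $E'$ according to at least one chosen agent. With probability at least $m^{-2}(2m^2)^{-k}$, the pair is $(A,A')$ and all chosen agents lie in~$I$. Condition on this event. The guard then excludes $\Gamma$. A set $\Delta\in\Fam$ containing $A$ can miss $T$ only if $\Delta$ is inadmissible for all chosen agents. This has probability at most $(d/|I|)^k\leq2^{-m-1}$, by~\eqref{eq:budget}. As $|\Fam|\leq2^m$, the guard is valid with conditional probability at least~$1/2$.

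A random guard is thus valid and excludes $\Gamma$ with probability at least $(2m^2)^{-k-1}$. Draw $m(2m^2)^{k+1}$ guards independently and keep the valid ones. The probability that some critical set is not excluded is at most $2^me^{-m}<1$. Fix a draw in which all critical sets are excluded.

We now define the outcome. Distinct arguments of $\Arg$ attack each other if they are not compatible. Add three new arguments with $O_1\attacks O_2\attacks O_3\attacks O_1$. For each guard $(A,T)$ that we kept, add a new argument that attacks $A$ and is attacked by $O_1$ and by the members of~$T$. The number of arguments is at most $m+3+m(2m^2)^{k+1}\leq m^{8k}$.

The three-cycle has no attacker outside itself, so no admissible set contains an~$O_\ell$. Hence no admissible set contains a new argument at all. Every $\Delta\in\Fam$ is admissible: it is conflict-free, attacks between old arguments are mutual, and the guards are valid. An admissible proper superset of $\Delta$ would be critical, and so would be excluded by some guard $(A,T)$. It would then fail to defend $A$ against the argument added for that guard. Therefore every $\Delta\in\Fam$ is a preferred extension of the outcome.\hfill$\Box$

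\end{document}
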